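\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremalpha}{Theorem}
\renewcommand{\thetheoremalpha}{\Alph{theoremalpha}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\Ell}{\mathcal E_n}
\newcommand{\sgn}{\{-1,1\}}
\newcommand{\one}{\mathbf1}
\newcommand{\Keff}{K_{\mathrm{eff}}}
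\newcommand{\SDF}{\mathsf{SDF}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\title[Recovering and Recognizing Cut-Generated Optimal Faces]{Recovering and Recognizing Cut-Generated Optimal Faces of Max-Cut Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bhardwaj, Chen, and Narayanan studied how to recognize that the optimal face of an exact Max-Cut semidefinite relaxation is the convex hull of its maximum cuts. We strengthen both the algorithms and the hardness in their recognition theorem. Whenever this equality holds, all maximum cuts can be found in deterministic polynomial time, with no strict complementarity. Recognition is many-one equivalent to exact semidefinite feasibility, with no promise of exactness. It is polynomial at every fixed dual rank and at every fixed complementarity defect; dual rank one and defect zero were the known cases. These results answer their two algorithmic questions. For simple unweighted graphs we find the degree at which the difficulty begins. Recognition takes linear time at maximum degree three, and is equivalent to exact semidefinite feasibility on connected $4$-regular graphs whose unique maximum cut is supplied.
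\end{abstract}

\maketitle

\section{Introduction}
Let $W$ be a symmetric matrix of edge weights with zero diagonal. A cut $x\in\sgn^n$ has weight $\frac14\sum_{i\ne j}W_{ij}(1-x_ix_j)$. Finding a maximum cut, and solving the relaxation used by Goemans and Williamson \cite{GW}, thus amount to the problems
\[
\min_{x\in\sgn^n}\langle W,xx^\top\rangle,
\qquad
\min_{X\in\Ell}\langle W,X\rangle,
\qquad
\Ell=\{X\succeq0:\diag X=\one\}.
\]
The instance is \emph{exact} if the two minima agree. Write $F^*(W)$ for the set of optimal solutions of the relaxation, and $P^*(W)$ for the convex hull of the matrices $xx^\top$ of maximum cuts. We call $W$ an \emph{equality instance} if $F^*(W)=P^*(W)$. Equality implies exactness. Mirka and Williamson \cite{MW} asked about the converse, which was disproved in \cite{BGNP}.

Bhardwaj, Chen, and Narayanan \cite[Theorem~A]{BCN} studied recognition of equality for nonnegative weights that are promised to be exact. They recognize equality and recover the cuts in polynomial time if there is a strictly complementary optimal pair, or if the optimal dual slack has rank one \cite[Corollaries~5.4 and~5.5]{BCN}. In general, they do both with $O(n^2)$ adaptive queries to exact rational semidefinite feasibility, denoted $\SDF$. They also reduce $\SDF$ to recognition, on simple graphs of unbounded degree. They leave two algorithmic questions \cite[Section~9]{BCN}. Does recognition have a many-one reduction to $\SDF$? Is it tractable under assumptions weaker than strict complementarity?

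We answer both questions affirmatively, and we remove the exactness promise. Let $Z^*$ be the optimal dual slack of an exact instance. Its kernel contains the \emph{effective support} $\Keff$, the span of the ranges of all optimal matrices. The \emph{dual rank} and the \emph{complementarity defect} are
\[
d(W)=\rank Z^*,\qquad \gamma(W)=\dim\ker Z^*-\dim\Keff .
\]
Strict complementarity is the case $\gamma(W)=0$. One parameter controls both quantities. Writing $K|_T$ for the projection of a subspace $K$ to the coordinates in $T$, and $\bar T$ for the complement of $T$, define the \emph{width}
\begin{equation}\label{eq:width}
w(W)=\min_{T\subseteq\{1,\ldots,n\}}\bigl(\dim(\ker Z^*)|_T-\dim\Keff|_T+\dim(\range Z^*)|_{\bar T}\bigr).
\end{equation}
The choices $T=\varnothing$ and $\bar T=\varnothing$ give $w(W)\le\min\{d(W),\gamma(W)\}$.

\begin{theoremalpha}[Recognition; Theorems~\ref{thm:recovery}, \ref{thm:manyone} and~\ref{thm:width}]\label{thm:A}
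Let the input be a rational weight matrix of order $n$ and bit length $L$. The weights may have either sign, and exactness is not promised.
\begin{enumerate}
\item On every equality instance, all maximum cuts can be found in deterministic polynomial time.
\item Recognition of equality instances is polynomial-time many-one equivalent to $\SDF$.
\item For every $k\ge1$, a deterministic algorithm with running time $n^{O(k^4)}L^{O(1)}$ accepts only equality instances, and accepts all those of width at most $k$. In particular, recognition is polynomial at every fixed dual rank and at every fixed complementarity defect.
\end{enumerate}
\end{theoremalpha}

The first part separates search from decision. If the optimal face is generated by cuts, these cuts can always be listed efficiently. The hard task is to confirm that the face contains nothing else. The promise is not removed by testing exactness first, since that test is NP-complete \cite{DP2,Bhardwaj}.

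Our second theorem determines how sparse the hard instances can be.

\begin{theoremalpha}[Degree threshold; Corollary~\ref{cor:four} and Theorem~\ref{thm:three}]\label{thm:B}
For simple unweighted graphs of maximum degree at most three, equality can be recognized in linear time. For connected simple unweighted $4$-regular graphs, recognition is polynomial-time many-one equivalent to $\SDF$. The equivalence persists when the graph is exact, its maximum cut is unique and supplied, and a Gram factor of $Z^*$ with entries in $\{0,1\}$ is supplied.
\end{theoremalpha}

The lower reduction of \cite{BCN} gives either a simple unweighted graph or a nonnegative Gram factor of the slack. Theorem~\ref{thm:B} gives both at once, at the least possible degree unless $\SDF\in\mathsf P$.

Recovery rests on the equivalence of separation and optimization, due to Gr\"otschel, Lov\'asz, and Schrijver \cite{GLS}. On an equality instance the optimal face is a polytope with sign vertices, and its semidefinite description is a separation routine. Their theorem therefore applies however degenerate that description is. The plan of collecting cuts outside the current span, and the final feasibility query, come from \cite[Theorem~7.8]{BCN}. The geometry of cut-generated faces is classical \cite{LP96,KT}.

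The width algorithm uses the facial reduction of Borwein and Wolkowicz \cite{BW}. The number of reduction steps, in Sturm's terminology the singularity degree \cite{Sturm}, has been studied for completion and rigidity problems in \cite{CG,Tanigawa}. Our main lemma shows that on an exact Max-Cut instance at most $2w(W)$ steps occur, and that each is chosen from a space of dimension at most $\binom{w(W)+1}2$. The whole reduction can then be written with a bounded number of real variables. The fixed-dimension algorithms of Porkolab and Khachiyan \cite{PK} do not apply directly, because both the matrix order and the number of constraints grow with $n$.

For Theorem~\ref{thm:B} we start from the hard instances of \cite{BCN}. The new step expresses every linear relation among unit vectors, with binary coefficients summing to zero, by equations $u_a+u_b=u_c+u_d$. Each such equation is enforced by a copy of $K_4$. Edge-disjoint cliques were used in this way by Bhardwaj \cite{Bhardwaj}, with $K_6$, to prove hardness of exactness.

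\subsection{Notation and organisation}
Throughout, $n\ge2$, and $W$ is symmetric with zero diagonal. A simple graph is identified with its adjacency matrix. The space of real symmetric matrices of order $n$ is $\mathbb S^n$, with the trace inner product. The symbol $\circ$ is the entrywise product, $\mathbf e_i$ is a coordinate vector, and $\Diag(v)$ is the diagonal matrix with diagonal $v$. Cuts are counted up to sign. Sign vectors $s_1,\ldots,s_r$ are \emph{Schur independent} when $\one$ and the vectors $s_i\circ s_j$, $i<j$, are linearly independent.

Running times are in the bit model. The language of rational equality instances is $\EQ$, and $\le_m^p$ is polynomial-time many-one reducibility. Scaling changes neither $F^*$ nor $P^*$, so all algorithms first make $W$ integral.

Section~\ref{sec:prelim} collects the facts we need about certificates and faces. Section~\ref{sec:recovery} recovers the cuts and derives the many-one equivalence. Section~\ref{sec:width} treats bounded width, and Section~\ref{sec:degree} proves the degree threshold. Section~\ref{sec:conclusion} lists what remains open.

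\section{Certificates and cut-generated faces}\label{sec:prelim}
The two propositions in this section are known. We include short proofs because we allow signed weights and isolated vertices. The first is the usual optimality certificate \cite{DP1}; our slack is four times that of \cite[Proposition~2.1]{BCN}. For a sign vector $x$, put
\[
Z_x=W-\Diag(x\circ Wx).
\]
This is the only matrix that agrees with $W$ off the diagonal and annihilates $x$.

\begin{proposition}\label{prop:certificate}
We have $xx^\top\in F^*(W)$ if and only if $Z_x\succeq0$. In that case $Z_x$ is the unique optimal dual slack $Z^*$, and $F^*(W)=\{X\in\Ell:Z^*X=0\}$.
\end{proposition}
\begin{proof}
For $X\in\Ell$ we have $\langle Z_x,X\rangle=\langle W,X\rangle-\langle W,xx^\top\rangle$. If $Z_x\succeq0$, this is nonnegative and vanishes exactly when $Z_xX=0$. Conversely, let $xx^\top$ be optimal. The identity matrix is strictly feasible, so an optimal dual slack $W+\Diag(y)\succeq0$ exists. Every such slack annihilates $x$ by complementary slackness, and hence equals $Z_x$.
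\end{proof}

The second describes faces generated by cuts; see \cite{LP96,KT} and \cite[Proposition~5.1]{BCN}.

\begin{proposition}\label{prop:simplex}
Let $W$ be exact.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $W$ is an equality instance, its maximum cuts form a Schur-independent basis of $\Keff$.
\item If the columns of $S$ are Schur-independent maximum cuts and $\Keff=\range S$, then $W$ is an equality instance.
\end{enumerate}
\end{proposition}
\begin{proof}
Let the columns $s_1,\ldots,s_r$ of $S$ be maximum cuts spanning $\Keff$. By Proposition~\ref{prop:certificate}, the optimal matrices are the matrices $SRS^\top$ with $R\succeq0$ and unit diagonal. Moreover,
\[
\diag(SRS^\top)=(\tr R)\one+2\sum_{i<j}R_{ij}\,s_i\circ s_j .
\]
Hence the space $\mathcal M=\{R\in\mathbb S^r:\diag(SRS^\top)\in\spn\{\one\}\}$ contains all diagonal matrices. It contains no others exactly when $S$ is Schur independent. In that case $F^*(W)$ is the convex hull of the $s_is_i^\top$, which proves (b).

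For (a), the maximum cuts span $\Keff$, so we may take $S$ to be a basis. The positive semidefinite members of $\mathcal M$ form a cone linearly isomorphic to the cone over the polytope $F^*(W)$. It is pointed, polyhedral, and full-dimensional in $\mathcal M$, so it has at least $\dim\mathcal M$ facets. The determinant is a nonzero polynomial of degree $r$ on $\mathcal M$. It vanishes on every facet, and is therefore divisible by the linear form of every facet. Thus $\dim\mathcal M\le r$, and $S$ is Schur independent. Finally, $S\Diag(\theta)S^\top$ has rank one only if $\theta$ has a single nonzero entry, so there are no other maximum cuts.
\end{proof}

\section{Recovering the cuts without promises}\label{sec:recovery}
We use three established algorithms.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:approx} The minimum of a rational linear function on $\Ell$ can be approximated within $1/4$ in polynomial time. This follows from \cite[Theorem~1.1]{dKV}, since within its affine hull $\Ell$ lies between the Frobenius balls of radii $1$ and $n$ about $I$.
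\item\label{F:gls} Let $P\subseteq\R^N$ be a nonempty polytope whose vertices are rational and have bit length at most $\nu$. Suppose a separation routine decides whether a rational point lies in $P$ and, if it does not, returns a valid inequality that the point violates. Given $N$, $\nu$, and a rational objective $c$, one can find an exact maximizer of $c$ over $P$ in time polynomial in $N$, $\nu$, the length of $c$, and the running time of the routine. The polytope need not be full-dimensional. See \cite[Lemma~6.2.4 and Theorem~6.4.9]{GLS} or \cite[Theorem~14.1]{Schrijver}.
\item\label{F:ramana} From a rational semidefinite system one can construct, in polynomial time, another that is feasible if and only if the first is infeasible \cite{Ramana}.
\end{enumerate}

\subsection{The recovery algorithm}
The set to which we apply \ref{F:gls} is a polytope on equality instances, but need not be one otherwise. We therefore limit the running time and verify the output.

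\begin{theorem}[Recovery]\label{thm:recovery}
There is a deterministic polynomial-time algorithm that, given a rational $W$, either rejects or returns a matrix $S$ with at least one column, and has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If it returns $S$, then $W$ is exact, and the columns of $S$ are linearly independent and Schur-independent maximum cuts.
\item If $W$ is an equality instance, it returns a matrix whose columns are all the maximum cuts.
\end{enumerate}
Consequently, $W\in\EQ$ if and only if the algorithm returns $S$ and $\Keff=\range S$.
\end{theorem}
\begin{proof}
We analyze the first three steps assuming that $W$ is an integral equality instance.

\smallskip\noindent\textbf{Step 1: Find the optimal value.}
By exactness, $\min_{X\in\Ell}\langle W,X\rangle$ is an integer. Use \ref{F:approx} and round to the nearest integer $\mu$. Then
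\[
F^*(W)=\{X\in\Ell:\langle W,X\rangle\le\mu\}.
\]

\smallskip\noindent\textbf{Step 2: Optimize over the face.}
Use the entries above the diagonal as coordinates. To separate a rational unit-diagonal matrix $X$ from $F^*(W)$, first test $\langle W,X\rangle\le\mu$. Then apply symmetric Gaussian elimination. In polynomial time, it either confirms $X\succeq0$ or finds a rational $v$ with $v^\top Xv<0$. In the latter case, return the inequality $\langle vv^\top,\cdot\rangle\ge0$. Since $F^*(W)=P^*(W)$ is a polytope whose vertices have entries $\pm1$, \ref{F:gls} maximizes any rational linear function over it exactly, in polynomial time.

\smallskip\noindent\textbf{Step 3: Collect the cuts.}
Start with no columns in $S$. Given independent sign columns, put
\begin{equation}\label{eq:Q}
Q=\det(S^\top S)\bigl(I-S(S^\top S)^{-1}S^\top\bigr),
\end{equation}
with $Q=I$ when $S$ is empty. This integer matrix has polynomial bit length, is positive semidefinite, and has kernel $\range S$. Maximize
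\[
f(X)=2^n\langle Q,X\rangle+\sum_{j=2}^n2^{j-2}X_{1j}
\]
over $F^*(W)$. On a cut matrix, the first term is a multiple of $2^n$. The second has absolute value less than $2^{n-1}$ and determines the cut. Hence $f$ has a unique maximizer $xx^\top$, and $x$ maximizes $x^\top Qx$ among all maximum cuts. If $Qx\ne0$, append $x$ to $S$ and repeat. Otherwise stop.

There are at most $n+1$ rounds. At termination every maximum cut lies in $\range S$. The maximum cuts are linearly independent by Proposition~\ref{prop:simplex}(a), so all of them are columns of $S$.

\smallskip\noindent\textbf{Step 4: Limit the time and verify.}
A fixed polynomial in the input length bounds the time taken by Steps~1--3 on equality instances. On an arbitrary input, run these steps for that long, and reject unless they terminate with a nonempty sign matrix $S$. Let $s_1$ be its first column. Return $S$ if its columns are linearly independent and Schur independent, $Z_{s_1}\succeq0$, and $Z_{s_1}S=0$. Reject otherwise.

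Proposition~\ref{prop:certificate} gives (i). Equality instances pass all the tests by Propositions~\ref{prop:certificate} and~\ref{prop:simplex}(a), which gives (ii). The last assertion follows from (i), (ii), and Proposition~\ref{prop:simplex}.
\end{proof}

In particular, a maximum cut can be found in polynomial time whenever the relaxation has a unique optimum and that optimum has rank one. Unless $\mathsf P=\NP$, one cannot find a maximum cut of every exact instance in polynomial time. Such an algorithm, followed by the test $Z_x\succeq0$, would decide exactness.

\subsection{Equivalence with exact semidefinite feasibility}
After recovery, a single feasibility question remains. For the opposite direction we quote the lower bound of Bhardwaj, Chen, and Narayanan.

\begin{proposition}[{\cite[Theorem~7.1(i)]{BCN}}]\label{prop:BCN}
From a rational semidefinite system one can construct, in polynomial time, an exact instance $W$ with nonnegative integer weights, together with its unique maximum cut $x$, such that the system is feasible if and only if $F^*(W)=\{xx^\top\}$.
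\end{proposition}

\begin{theorem}\label{thm:manyone}
We have $\EQ\le_m^p\SDF$ and $\SDF\le_m^p\EQ$.
\end{theorem}
\begin{proof}
The second reduction is Proposition~\ref{prop:BCN}. For the first, run the algorithm of Theorem~\ref{thm:recovery}. If it rejects, output a fixed infeasible system. Otherwise compute $Z^*=Z_{s_1}$ and the matrix $Q$ in \eqref{eq:Q}, and form the system
\[
X\in\Ell,\qquad Z^*X=0,\qquad
\begin{pmatrix}\langle Q,X\rangle&1\\1&t\end{pmatrix}\succeq0
\]
in the variables $X$ and $t$. The last constraint holds for some $t$ exactly when $\langle Q,X\rangle>0$, that is, when $\range X\not\subseteq\range S$. Thus the system is infeasible exactly when $\Keff=\range S$. Output its alternative from \ref{F:ramana}. By Theorem~\ref{thm:recovery}, the output is feasible if and only if $W\in\EQ$.
\end{proof}

Together with \ref{F:ramana}, this shows that $\EQ$ is many-one equivalent to its own complement. So $\EQ\in\NP$, $\EQ\in\coNP$, and $\SDF\in\NP$ are equivalent statements. This extends \cite[Theorem~A(3)]{BCN} from the promise problem to the full language.

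\section{Recognition at bounded width}\label{sec:width}
It remains to decide whether $\Keff=\range S$. Facial reduction descends from $\ker Z^*$ to $\Keff$ through a chain of subspaces, which need not be rational. We show that the width bounds both the length of the chain and the number of parameters in each step. We then search for the entire chain at once. In the first two subsections, $W$ is any exact instance.

\subsection{Reducing vectors}
Let $K$ be a subspace with $\Keff\subseteq K\subseteq\ker Z^*$. For $\lambda\in\R^n$, put $q_\lambda(v)=\sum_i\lambda_iv_i^2$. If $q_\lambda$ is nonnegative on $K$, its zeros on $K$ form its radical:
\[
K^\lambda=\{v\in K:q_\lambda(v)=0\}=\{v\in K:\lambda\circ v\in K^\perp\}.
\]
Call $\lambda$ \emph{reducing} for $K$ if $\one^\top\lambda=0$, the form $q_\lambda$ is nonnegative on $K$, and $K^\lambda\ne K$. The following is the standard facial reduction step \cite{BW} in this setting.

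\begin{lemma}\label{lem:step}
If $\one^\top\lambda=0$ and $q_\lambda$ is nonnegative on $K$, then $\Keff\subseteq K^\lambda$. If $K\ne\Keff$, then $K$ has a reducing vector.
\end{lemma}
\begin{proof}
Write an optimal matrix as $X=\sum_jv_jv_j^\top$, with $v_j\in K$ spanning its range. Then $\sum_jq_\lambda(v_j)=\lambda^\top\diag X=0$, so every $v_j$ belongs to $K^\lambda$.

Suppose $K$ has no reducing vector, and let $U$ be a basis matrix of $K$. The subspace $\{U^\top\Diag(\lambda)U:\one^\top\lambda=0\}$ contains no nonzero positive semidefinite matrix. By separation, it is orthogonal to some $R\succ0$. Then $\diag(URU^\top)$ is a positive multiple of $\one$. Rescaling gives an optimal matrix with range $K$, so $K=\Keff$.
\end{proof}

A \emph{reduction chain} is a sequence $K_0=\ker Z^*,K_1,\ldots,K_m$ in which $K_{j+1}=K_j^{\lambda_j}$ for a reducing vector $\lambda_j$ of $K_j$. By Lemma~\ref{lem:step}, every chain can be continued until it reaches $\Keff$. The same lemma puts every reducing vector of $K$ in the linear space
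\[
\Lambda(K)=\{\lambda\in\R^n:\lambda\circ v\in K^\perp\text{ for all }v\in\Keff\}.
\]
Let $\Omega(K)$ be the space of quadratic forms on $K$ obtained by restricting $q_\lambda$ for $\lambda\in\Lambda(K)$.

\subsection{Chains are short and have few parameters}
We follow the two contributions to \eqref{eq:width} along a chain, enlarging $T$ by the support of each reducing vector. A step may increase the first contribution, but only by as much as it decreases the second.

\begin{lemma}\label{lem:chain}
Put $w=w(W)$. Every reduction chain $K_0,\ldots,K_m$ satisfies
\[
m\le2w,\qquad \dim\Omega(K_j)\le\binom{w+1}2\quad(0\le j\le m).
\]
\end{lemma}
\begin{proof}
Let $T_0$ attain the minimum in \eqref{eq:width}, and put $T_{j+1}=T_j\cup\supp\lambda_j$. Define nonnegative integers
\[
a_j=\dim K_j|_{T_j}-\dim\Keff|_{T_j},\qquad b_j=\dim K_j^\perp|_{\bar T_j}.
\]
Then $a_0+b_0=w$. Fix a maximum cut $x$. It belongs to $\Keff$ and has no zero coordinate. To study one step, drop the index $j$ and use primes for the index $j+1$.

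\smallskip\noindent\emph{The sum $a+b$ does not increase.}
The orthogonal complement of $K^\perp|_{\bar T'}$ in $\R^{\bar T'}$ is the space of vectors of $K$ supported on $\bar T'$. Such vectors satisfy $\lambda\circ v=0$, so they all belong to $K'$. It follows that $(K')^\perp|_{\bar T'}=K^\perp|_{\bar T'}$. Therefore the space
\[
E=\{y\in K^\perp|_{\bar T}:y\text{ vanishes on }\bar T'\}
\]
has dimension $b-b'$. For $v\in K'$, the vector $\lambda\circ v$ lies in $K^\perp$ and vanishes on $\bar T'$. We obtain a linear map
\[
K'\longrightarrow K|_T\times E,\qquad v\longmapsto\bigl(v|_T,\ (\lambda\circ v)|_{\bar T}\bigr).
\]
Since $\lambda_i\ne0$ for $i\in T'\setminus T$, the image of $v$ determines $v|_{T'}$. Thus $\dim K'|_{T'}\le\dim K|_T+b-b'$. Also $\dim\Keff|_{T'}\ge\dim\Keff|_T$. Subtracting gives
\begin{equation}\label{eq:invariant}
a'+b'\le a+b.
\end{equation}

\smallskip\noindent\emph{The sum $a+2b$ decreases.}
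If $T'\ne T$, then $(\lambda\circ x)|_{\bar T}$ is a nonzero member of $E$. Hence $b'<b$, and \eqref{eq:invariant} gives $a'+2b'<a+2b$. If $T'=T$, then $b'=b$, and $q_\lambda(v)$ depends only on $v|_T$. This form vanishes on $K'|_T$ but not on $K|_T$, so $a'<a$. In both cases $a+2b$ drops by at least one. Its initial value is at most $2w$, and so $m\le2w$.

\smallskip\noindent\emph{Counting parameters.}
Consider any member $K$ of the chain, with its data $T,a,b$. The map $\lambda\mapsto(\lambda\circ x)|_{\bar T}$ sends $\Lambda(K)$ into $K^\perp|_{\bar T}$, which has dimension $b$. A vector $\lambda$ in its kernel is supported on $T$. For such a vector, $q_\lambda$ is a form on $K|_T$ whose radical contains $\Keff|_T$. It is therefore a form on a quotient space of dimension $a$. Using $a+b\le w$, we conclude that
\[
\dim\Omega(K)\le b+\binom{a+1}2\le\binom{a+b+1}2\le\binom{w+1}2.\qedhere
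\]
\end{proof}

In particular, facial reduction from the dual kernel of an exact instance takes at most $2d(W)$ steps, whatever the number of vertices. The width can also be much smaller than both of its upper bounds.

\begin{example}
Let $v=(1,\ldots,1,m)\in\R^{m+1}$ with $m\ge2$, and give the complete graph on $m+1$ vertices the weights $v_iv_j$. Attach a unit-weight path with $m$ new vertices to the last vertex. The slack is $vv^\top$, padded with zeros, plus the matrices $(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top$ for the path edges. Unit vectors with $u_1+\cdots+u_m=-mu_{m+1}$ satisfy $u_1=\cdots=u_m=-u_{m+1}$, so the optimum is a single cut matrix. Thus $d(W)=m+1$ and $\gamma(W)=m-1$. Taking $T$ to be the vertex set of the path gives $w(W)\le1$.
\end{example}

\subsection{Searching for a chain}
To avoid computing with the subspaces $K_j$, we express their projectors as polynomials. For $A\in\mathbb S^n$, let $\chi_i(A)$ be the sum of the principal minors of order $i$, with $\chi_0=1$ and $\chi_{n+1}=0$. This is the $i$th elementary symmetric function of the eigenvalues. Hence $A\succeq0$ exactly when all $\chi_i(A)\ge0$. For $A\succeq0$, the rank is $\rho$ exactly when $\chi_\rho(A)>0$ and $\chi_{\rho+1}(A)=0$. Define
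\[
\Pi_\rho(A)=\sum_{i=0}^{\rho}\chi_{\rho-i}(A)\,(-A)^i.
\]
If $A\succeq0$ has exactly $\rho$ positive eigenvalues $\alpha_1,\ldots,\alpha_\rho$, then $\Pi_\rho(A)=\prod_i(\alpha_iI-A)$. This is a positive multiple of the orthogonal projector onto $\ker A$. The device is classical; compare \cite{Decell}.

We also use Renegar's decision procedure \cite[Theorem~1.1]{Renegar}. It decides real solvability of $p$ polynomial sign conditions in $\nu$ variables, of degree at most $\delta\ge2$ and with integer coefficients of length at most $\tau$, in time $\tau^{O(1)}(p\delta)^{O(\nu)}$.

\begin{theorem}[Bounded width]\label{thm:width}
Given a rational $W$ and an integer $k\ge1$, a deterministic algorithm with running time $n^{O(k^4)}L^{O(1)}$ accepts if $W$ is an equality instance with $w(W)\le k$, and rejects if $W$ is not an equality instance.
\end{theorem}
\begin{proof}
We may assume $k\le n$. Run the recovery algorithm, and reject if it rejects. Otherwise we have $S=[s_1\ \cdots\ s_r]$ and the integer matrix $Z^*$. Put $h=\binom{k+1}2$.

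\smallskip\noindent\emph{The systems.}
For $0\le j<2k$, choose integers $\rho_j,\sigma_j\in\{0,\ldots,n\}$ and a set $J_j$ of at most $h$ coordinates. Let $t_j\in\R^n$ have an unknown in each coordinate of $J_j$ and zeros elsewhere. Starting from $A_0=Z^*$, define matrices and vectors of integer polynomials by
\begin{align*}
P_j&=\Pi_{\rho_j}(A_j), & G_j&=P_j\circ SS^\top, & N_j&=\Pi_{\sigma_j}(G_j),\\
\lambda_j&=N_jt_j, & Y_j&=P_j\Diag(\lambda_j)P_j, & A_{j+1}&=A_j+Y_j.
\end{align*}
Using the sign conditions on the $\chi_i$ given above, impose
\begin{equation}\label{eq:system}
\rank A_j=\rho_j,\quad \rank G_j=\sigma_j,\quad Y_j\succeq0\quad(0\le j<2k),
\qquad \rank A_{2k}=n-r.
\end{equation}
Accept if and only if some choice of the $\rho_j,\sigma_j,J_j$ gives a system with a real solution.

To interpret the conditions, suppose $A_j\succeq0$ and put $K_j=\ker A_j$. The first rank condition makes $P_j$ a positive multiple of the projector onto $K_j$. The identity
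\[
\lambda^\top G_j\lambda=\sum_{i=1}^r(\lambda\circ s_i)^\top P_j(\lambda\circ s_i)
\]
shows that $G_j\succeq0$. The second rank condition then gives
\begin{equation}\label{eq:rangeN}
\range N_j=\ker G_j=\{\lambda:\lambda\circ s_i\in K_j^\perp\text{ for }1\le i\le r\}.
\end{equation}
Finally, $Y_j\succeq0$ says that $q_{\lambda_j}$ is nonnegative on $K_j$. When it holds, $A_{j+1}\succeq0$ and $K_{j+1}=K_j\cap\ker Y_j=K_j^{\lambda_j}$. By induction, each rank test is applied to a positive semidefinite matrix.

\smallskip\noindent\emph{Soundness.}
Take a solution of \eqref{eq:system}, and suppose $\Keff\subseteq K_j$, as holds for $j=0$. By \eqref{eq:rangeN}, the vector $\lambda_j\circ s_1$ is orthogonal to $s_1\in K_j$. This means $\one^\top\lambda_j=0$. Lemma~\ref{lem:step} gives $\Keff\subseteq K_{j+1}$. Hence $\range S\subseteq\Keff\subseteq K_{2k}$, and the outer spaces both have dimension $r$. By Theorem~\ref{thm:recovery}, $W$ is an equality instance.

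\smallskip\noindent\emph{Completeness.}
Let $W$ be an equality instance of width at most $k$. Then $\range S=\Keff$, so \eqref{eq:rangeN} reads $\range N_j=\Lambda(K_j)$. We construct a solution in order of $j$, always letting $\rho_j$ and $\sigma_j$ be the true ranks. If $K_j=\Keff$, take $t_j=0$. Otherwise $K_0,\ldots,K_j$ is a reduction chain, and Lemma~\ref{lem:step} supplies a reducing vector $\lambda\in\Lambda(K_j)$.

The forms associated with the columns of $N_j$ span $\Omega(K_j)$. By Lemma~\ref{lem:chain}, at most $h$ of them suffice. Hence there is a vector $t_j$ with at most $h$ nonzero entries such that $q_{N_jt_j}=q_\lambda$ on $K_j$. With this choice, $Y_j\succeq0$ and $K_{j+1}=K_j^\lambda$. A chain has at most $2k$ steps, so $K_{2k}=\Keff$, and \eqref{eq:system} holds.

\smallskip\noindent\emph{Bit complexity.}
There are $n^{O(k^3)}$ systems. Each has $O(kn)$ sign conditions in at most $2kh=O(k^3)$ variables. If the entries of $A_j$ have degree at most $\delta$, those of $A_{j+1}$ have degree at most $(n^2+2n)\delta+1$. Thus all degrees are $n^{O(k)}$.

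Measure a polynomial by the sum of the absolute values of its coefficients; this measure is submultiplicative. If the entries of $A$ have measure at most $2^\tau$, with $\tau\ge1$, those of $\Pi_\rho(A)$ have measure at most $(n+1)n^n2^{n\tau}$. One round therefore replaces $\tau$ by $O(n^2(\tau+\log n))$. All coefficients consequently have length $n^{O(k)}L^{O(1)}$.

Each polynomial has $n^{O(k^4)}$ monomials, and the $\chi_i$ can be computed from traces of powers by Newton's identities. So each system can be expanded, and then decided by Renegar's procedure, in time $n^{O(k^4)}L^{O(1)}$.
\end{proof}

The algorithm needs neither the set $T$ attaining the width nor any rational description of the intermediate subspaces.

\section{The degree threshold}\label{sec:degree}
We now turn to simple unweighted graphs. An edge can force two unit vectors to be opposite, and a $K_4$ can force four unit vectors to sum to zero. We show that these two constraints suffice to imitate any exact instance, and that they fit together in degree four. We then classify the graphs of degree at most three.

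\subsection{Linear relations from rectangle equations}
A \emph{rectangle system} consists of a finite index set $V$ and a list of equations
\[
u_a+u_b=u_c+u_d,\qquad a,b,c,d\in V,
\]
where indices may repeat. A \emph{solution} is a family of unit vectors $(u_v)_{v\in V}$, in a Euclidean space of any dimension, that satisfies the equations. The four vectors of an equation are then the corners of a possibly degenerate rectangle. Every constant family is a solution.

A linear relation can be checked by repeatedly taking midpoints, but midpoints of unit vectors are usually too short. We therefore store each intermediate vector as the midpoint of a pair of unit vectors. Two additional dimensions provide enough room for all these pairs.

\begin{lemma}\label{lem:rectangle}
Let $B$ be an integer matrix with $n$ columns and $B\one=0$. In time polynomial in its binary length, one can construct a rectangle system with $V\supseteq\{1,\ldots,n\}$ and the following properties.
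\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every solution satisfies $\sum_jB_{ij}u_j=0$ for all $i$.
\item Any unit vectors $u_1,\ldots,u_n$ in a Euclidean space $H$ that satisfy these relations extend to a solution in $H\oplus\R^2$.
\item Every solution with $u_1=\cdots=u_n$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Midpoint circuits.} Write the relation given by one row as $\sum_jc_ju_j=\sum_jc'_ju_j$, where $c$ and $c'$ are the positive and negative parts of the row. They have equal sums. Increase $c_1$ and $c'_1$ by the same amount, so that both sums become the next power of two, $2^\ell$.

Expanding each $c_j$ in binary writes the left side as a sum of at most $n(\ell+1)$ terms, each a power of two times a vector. While more than one term remains, the smallest of these powers occurs an even number of times, since they total $2^\ell$. Replace two such terms $2^ty$ and $2^ty'$ by $2^{t+1}\cdot\frac12(y+y')$. This produces a circuit with at most $n(\ell+1)$ midpoint gates that computes $2^{-\ell}\sum_jc_ju_j$. Do the same on the right, and for every row.

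Write $y_p$ for the value at node $p$. Thus $y_j=u_j$ at an input, and $y_p=\frac12(y_a+y_b)$ at a gate with children $a,b$. Each row of $B$ now says that two output nodes have the same value.

\smallskip\noindent\emph{The equations.} For an input $j$, let $j^+=j^-=j$. For each gate $p$ with children $a,b$, introduce four new indices $p^\pm,\tilde p^\pm$ and impose
\begin{equation}\label{eq:gate}
u_{a^+}+u_{b^+}=u_{p^+}+u_{\tilde p^+},\qquad
u_{a^-}+u_{b^-}=u_{p^-}+u_{\tilde p^-},\qquad
u_{p^+}+u_{p^-}=u_{\tilde p^+}+u_{\tilde p^-}.
\end{equation}
For the two output nodes $p,q$ of each row, impose $u_{p^+}+u_{p^-}=u_{q^+}+u_{q^-}$.

\smallskip\noindent\emph{Soundness.} Add the first two equations in \eqref{eq:gate} and use the third. This gives
\[
(u_{a^+}+u_{a^-})+(u_{b^+}+u_{b^-})=2(u_{p^+}+u_{p^-}).
\]
By induction, $u_{p^+}+u_{p^-}=2y_p$ at every node. The output equations now give (a). For (c), two unit vectors whose sum is twice a unit vector $e$ are both equal to $e$. Applied gate by gate to the first two equations in \eqref{eq:gate}, this shows that every vector equals $u_1$.

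\smallskip\noindent\emph{Completeness.} We construct unit vectors of the form $u_{p^\pm}=y_p\pm z_p$, with $y_p\in H$ and $z_p\in\R^2$. At an input, take $z_j=0$. At a gate, put $\bar z=\frac12(z_a+z_b)$. The vector $y_p+\bar z$ is the midpoint of the unit vectors $u_{a^+}$ and $u_{b^+}$, so $\|y_p\|^2+\|\bar z\|^2\le1$. Choose $\eta\in\R^2$ with
\[
\eta\perp\bar z,\qquad \|\eta\|^2=1-\|y_p\|^2-\|\bar z\|^2,
\]
and set
\[
u_{p^\pm}=y_p\pm(\bar z+\eta),\qquad u_{\tilde p^\pm}=y_p\pm(\bar z-\eta).
\]
These are unit vectors. Both sides of the three equations in \eqref{eq:gate} equal $2(y_p+\bar z)$, $2(y_p-\bar z)$, and $2y_p$, respectively. The output equations hold because the relations do. This proves (b).
\end{proof}

\subsection{Four-regular graphs}
Each rectangle equation will become four copies of $K_4$. Bipartite connectors will force all occurrences of an index to carry the same vector, up to a known sign.

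\begin{lemma}\label{lem:graph}
From a rectangle system with nonempty index set $V$, one can construct in polynomial time a connected simple $4$-regular graph $G$, a sign vector $\hat x$, a surjective labelling $\pi$ of the vertices by $V$, and a $\{0,1\}$-matrix $N$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $G$ is exact, $\hat x$ is a maximum cut, and the optimal dual slack is $N^\top N$;
\item $F^*(G)$ consists of the Gram matrices of the families $(\hat x_iu_{\pi(i)})_i$, where $u$ ranges over the solutions of the system.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The graph.} Fix $v_0\in V$, and add the equation $u_{v_0}+u_v=u_{v_0}+u_v$ for every $v\in V$. This does not change the solutions.

For each equation, create four disjoint copies of $K_4$. The vertices of each copy correspond to the four positions in the equation. Label each vertex by the index in its position. Give it the sign $+1$ if the position is on the left side, and $-1$ if it is on the right.

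Each position now has four vertices with the same label and sign. Join them by a perfect matching to the four-vertex side of a new $K_{4,3}$. Give its seven vertices the same label, and choose their signs so that every new edge joins opposite signs. Every vertex now has degree four.

For each $v\in V$, list the copies of $K_{4,3}$ with label $v$ in cyclic order. In the $i$th copy, choose an edge $a_ib_i$ with $a_i$ positive and $b_i$ negative. Replace these edges by the edges $a_ib_{i+1}$. The graph remains simple and $4$-regular.

Call the edges outside the copies of $K_4$ \emph{connectors}. Every connector joins vertices with equal labels and opposite signs. Since $K_{4,3}$ remains connected when one edge is removed, the connectors join all vertices with a given label into one component. The cliques of the added equations then make $G$ connected.

\smallskip\noindent\emph{The face.} Let the rows of $N$ be the incidence vectors of the copies of $K_4$ and of the connectors. These cliques partition the edges, so $N^\top N$ agrees with the adjacency matrix off the diagonal. Each clique has equally many positive and negative vertices, so $N\hat x=0$. Thus $Z_{\hat x}=N^\top N\succeq0$, and Proposition~\ref{prop:certificate} gives (a).

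By the same proposition, a family of unit vectors has an optimal Gram matrix exactly when its sum over each of these cliques is zero. For the connectors, this says that the family has the form $(\hat x_iu_{\pi(i)})_i$. For the copies of $K_4$, it then says that $u$ satisfies the rectangle equations.
\end{proof}

\begin{theorem}\label{thm:four}
Let $W$ be rational, with weights in binary and of either sign, and let $xx^\top\in F^*(W)$. From $(W,x)$ one can construct, in polynomial time, an exact connected simple $4$-regular graph $G$, a maximum cut $\hat x$, and a $\{0,1\}$ Gram factor of its slack, such that
\[
F^*(G)=\{\hat x\hat x^\top\}\quad\Longleftrightarrow\quad F^*(W)=\{xx^\top\}.
\]
If $x$ is the unique maximum cut of $W$, then $\hat x$ is the unique maximum cut of $G$.
\end{theorem}
\begin{proof}
Make $W$ integral and put $B=Z_x\Diag(x)$, so that $B\one=Z_xx=0$. Apply Lemma~\ref{lem:rectangle} and then Lemma~\ref{lem:graph}. By Proposition~\ref{prop:certificate}, unit vectors $u_1,\ldots,u_n$ satisfy the relations of $B$ exactly when the Gram matrix of $(x_ju_j)_j$ belongs to $F^*(W)$. That Gram matrix is $xx^\top$ exactly when the $u_j$ are all equal.

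Hence Lemma~\ref{lem:rectangle} shows that $F^*(W)=\{xx^\top\}$ if and only if every solution of the rectangle system is constant. By Lemma~\ref{lem:graph}(b), this holds if and only if $F^*(G)=\{\hat x\hat x^\top\}$.

Since $G$ is exact, each of its maximum cuts comes from a solution $u$ with values in $\sgn$. Then $(x_ju_j)_{j\le n}$ is a maximum cut of $W$. If $x$ is the only one, then $u_1=\cdots=u_n$. Lemma~\ref{lem:rectangle}(c) makes $u$ constant, so the cut is $\pm\hat x$.
\end{proof}

\begin{corollary}\label{cor:four}
The restriction of $\EQ$ to connected simple $4$-regular graphs is many-one equivalent to $\SDF$. The reduction from $\SDF$ always produces an exact graph, together with its unique maximum cut and a $\{0,1\}$ Gram factor of its slack. On these graphs, equality is the same as uniqueness of the semidefinite optimum.
\end{corollary}
\begin{proof}
Compose Proposition~\ref{prop:BCN} with Theorem~\ref{thm:four}. The upper bound is Theorem~\ref{thm:manyone}.
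\end{proof}

\subsection{Graphs of maximum degree three}
At degree three, the certificate determines the neighbourhood of every uncut edge. Call $uv$ a \emph{twin edge} if $u$ and $v$ have degree three and the same closed neighbourhood. Let $G^-$ be obtained from $G$ by deleting all twin edges. The next theorem includes the degree-three case of the known uniqueness result for connected bipartite graphs \cite{MW}.

\begin{theorem}\label{thm:three}
Let $G$ be a simple graph of maximum degree at most three.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $G$ is connected and is not $K_4$, then $G$ is exact if and only if $G^-$ is bipartite. In that case the semidefinite optimum is unique.
\item The graph $G$ is an equality instance if and only if either $G=K_4$, or $G^-$ is bipartite and $G$ has at most two components, none of which is $K_4$.
\end{enumerate}
These conditions can be checked in linear time from adjacency lists.
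\end{theorem}
\begin{proof}
\emph{Uncut edges are twin edges.} Let $G$ be exact with maximum cut $x$, and put $Z=Z_x\succeq0$. The entry $Z_{uu}$ is the number of cut edges at $u$ minus the number of uncut edges at $u$. If $uv$ is uncut, then $Z_{uu},Z_{vv}\le1$ and $Z_{uv}=1$. Hence
\[
0\le(\mathbf e_u-\mathbf e_v)^\top Z(\mathbf e_u-\mathbf e_v)=Z_{uu}+Z_{vv}-2\le0.
\]
Thus $Z_{uu}=Z_{vv}=1$, so both vertices have degree three. Also $Z(\mathbf e_u-\mathbf e_v)=0$, so their other neighbours coincide. Every uncut edge is therefore a twin edge, and $G^-$ is bipartite.

\smallskip\noindent\emph{The converse in (i).} Let $G\ne K_4$ be connected, and let $x$ be a proper two-colouring of $G^-$. A twin edge $uv$ has two common neighbours $a,b$, which are nonadjacent because $G\ne K_4$. Call the five edges on $\{u,v,a,b\}$ its \emph{diamond}.

Neither $a$ nor $b$ lies on a twin edge. Indeed, a twin of $a$ would be $u$, $v$, or $b$, and each case forces $a$ and $b$ to be adjacent. It follows that no other twin edge meets $\{u,v,a,b\}$. Every edge of a diamond meets its twin edge, so distinct diamonds are edge-disjoint. Moreover, $G^-$ is connected, since it contains the path $uav$.

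For unit vectors $y_i$, twice the sum of the inner products over the edges of a diamond is
\[
\|y_u+y_v+y_a+y_b\|^2+\|y_a-y_b\|^2-6.
\]
For an edge $ij$ outside the diamonds, $2\langle y_i,y_j\rangle=\|y_i+y_j\|^2-2$. All these squares vanish at $y=x$. So $G$ is exact, and they vanish at every optimum. In a diamond, this gives $y_a=y_b$ and $y_u+y_v=-2y_a$, and hence $y_u=y_v=-y_a$. Thus every optimum has opposite vectors on each edge of the connected graph $G^-$. Its Gram matrix is $xx^\top$.

\smallskip\noindent\emph{Proof of (ii).} A matrix in $\Ell$ is optimal exactly when its block on every component is optimal, and $G$ is exact exactly when every component is. The three balanced cuts of $K_4$ form a Schur-independent basis of $\ker Z^*=\one^\perp$. So $K_4$ is an equality instance by Proposition~\ref{prop:simplex}(b). By (i), this settles connected graphs. If $G$ has two exact components, neither of them $K_4$, an optimum is determined by one inner product in $[-1,1]$. The optimal face is then the segment between two cut matrices.

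In every remaining exact case, $G$ is a disjoint union of nonempty graphs $G_1$ and $G_2$, where $G_1$ is $K_4$ or has two components. Then $G_1$ has maximum cuts $s,s'$ with $s'\ne\pm s$. For a maximum cut $z$ of $G_2$, the four maximum cuts $(\pm s,z)$ and $(\pm s',z)$ of $G$ are distinct up to sign and linearly dependent. Proposition~\ref{prop:simplex}(a) excludes equality.

Finally, twin edges and $K_4$ components are detected in constant time per vertex. Components and bipartiteness are found by graph search.
\end{proof}

\section{Conclusion and further questions}\label{sec:conclusion}
The cuts of a cut-generated optimal face can always be recovered in polynomial time. Deciding that they generate the face is a single instance of exact semidefinite feasibility, even when exactness is not known in advance. That instance can be solved in polynomial time at bounded width, which covers bounded dual rank and bounded complementarity defect. For unweighted graphs, the general difficulty is absent at degree three and present at degree four.

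We do not determine the complexity of $\SDF$ itself, and three narrower questions also remain. First, the exponent in Theorem~\ref{thm:width} grows with $k$, and we do not know whether a running time $f(k)L^{O(1)}$ is possible. Second, Theorem~\ref{thm:three} uses unit weights, so weighted graphs of degree three are not classified. Third, the graphs of Lemma~\ref{lem:graph} are not planar. On planar graphs a maximum cut, and hence exactness, can be computed in polynomial time. We do not know whether equality can be recognized there as well.

\end{document}
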